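# A short proof of the uniform reaching phase theorem in adaptive sliding mode control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cruz-Ancona, Fridman, Obeid and Laghrouche proposed an adaptive unit control whose gain first grows and then switches to a barrier function. Their theorem states that the sliding variable enters a prescribed ball before a prescribed time and stays inside it. The plant is a first-order MIMO system with an invertible nominal control matrix, a perturbation with unknown bound, and a bounded control-matrix uncertainty that does not reverse the control direction. This note derives the theorem, under the same hypotheses, from one scalar inequality for the norm of the sliding variable. One integration gives the reaching time, and a sign check gives the confinement. No time scaling, composite Lyapunov function or Barbalat lemma is needed. The proof also yields existence of solutions for all time and explicit bounds on the switching time and the gain. One constant in the original statement needs care: the inner radius can serve as a strict bound only if it exceeds the norm at the switching instant. For the two standard barrier functions, this condition is also sufficient.

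*Key words:* Reaching phase; sliding mode control; adaptive control; barrier functions; differential inequalities.

## 1 Introduction

Adaptive sliding mode control (ASMC) rejects matched perturbations whose size is not known to the designer [6,8]. The analysis of such a controller has two parts:

- (i) *Reaching phase (RP).* The sliding variable $\sigma$ must arrive at a given neighborhood of zero.
- (ii) *Adaptive phase (ASP).* From then on it must stay near zero while the gain adjusts to the perturbation.

Barrier function (BF) gains [6] settle (ii). Cruz-Ancona, Fridman, Obeid and Laghrouche [1] combined them with a gain of prescribed-time type [4,10], so that (i) ends before a chosen time $T_c$, whatever the initial condition and the perturbation bound.

Their proof of (i) maps $[0,T_c)$ onto $[0,\infty)$, builds a Lyapunov function containing the adaptation error, applies Barbalat's lemma, and passes to a $\mathcal{KL}$ estimate. Their proof of (ii) differentiates a second Lyapunov function, which contains the BF, and distinguishes three cases. The following example suggests that much less is needed.

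### 1.1 Motivating example

Take $\dot\sigma=d-\Lambda\,\mathrm{sign}\,\sigma$ with a constant $d>0$, a gain $\Lambda\ge0$ and $\sigma_0>\varepsilon/2>0$. While $\sigma>\varepsilon/2$,

$$\sigma(t)=\sigma_0+dt-\int_0^t\Lambda\,\mathrm d\tau .$$

So RP ends before $T_c$ if this integral would otherwise diverge as $t\to T_c$. Convergence of $\sigma$ to zero never has to be discussed.

When $\sigma$ reaches $\varepsilon/2$, switch to the BF $\Lambda=|\sigma|/(\varepsilon-|\sigma|)$. Then

$$\dot\sigma=d-\frac{\sigma}{\varepsilon-\sigma},\tag{1}$$

and $\sigma$ moves monotonically from $\varepsilon/2$ towards the equilibrium $s=\varepsilon d/(1+d)$. Hence $\sigma\le\max\{s,\varepsilon/2\}<\varepsilon$.

### 1.2 Contribution of the paper

Under the hypotheses of [1] (Assumptions 1–3 below), this scalar computation proves the multivariable theorem. The complete proof is inequality (5) together with Appendices A and B. The only external result used is existence and continuation of Filippov solutions. Section 3.3 compares the conclusion with the wording in [1] and corrects the role of the constant $s$. All comparisons refer to the arXiv text of [1].

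The ingredients are known.

- Inequality (5) is the classical estimate for unit control [11].
- Divergence of the integral of the gain is the mechanism of prescribed-time control [4,10].
- The argument for (ii) is the usual invariance argument of funnel control [5]. For scalar ASMC, Song, Zuo and Basin [9] work directly with $\sigma^2$ and $|\sigma|$, and Ovalle et al. [7, Theorem 1] state a bound of the same maximum form as (11).
- Chitour et al. [2] treat both phases for integrator chains by differential inequalities, with a reaching time that is finite but not prescribed.

The contribution is the reduction of the whole theorem of [1] to (5). The step that removes most of the work is to use $\|\sigma\|>\varepsilon/2$ as a lower bound *inside the gain*. The RP estimate then becomes a plain integration in which the adaptive state plays no role.

**Notation.** $\|\cdot\|$ is the Euclidean norm. $\|\cdot\|_\infty$ is the maximum norm of a vector and the induced norm of a matrix. $\lambda_{\min}$ is the least eigenvalue of a symmetric matrix, and $\mathbb R_+=[0,\infty)$. Throughout, $r(t):=\|\sigma(t)\|$.

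## 2 Problem statement and main result

The plant is

$$\dot\sigma=G(t,\sigma)[\mathbf I+\Delta g(t,\sigma)]u+f(t,\sigma),\qquad\sigma(0)=\sigma_0\in\mathbb R^m.\tag{2}$$

The functions $G$, $\Delta g$ and $f$ are measurable in $t$ and continuous in $\sigma$. Only $G$ is known. The following conditions hold on $\mathbb R_+\times\mathbb R^m$.

**Assumption 1.** $G$ is invertible. Write $\Delta G:=G\,\Delta g\,G^{-1}$.

**Assumption 2.** $\|f\|\le d$ and $\|\Delta G\|_\infty\le q<1$ for some unknown constants $d,q>0$.

**Assumption 3.** $\lambda_{\min}\big(\tfrac12(\Delta G+\Delta G^T)\big)\ge q_1$ for some unknown constant $q_1>-1$.

**Remark 1.** In [1] the last condition is written pointwise, but $q_1$ is used as a constant, both in the proofs and in fixing $s$. Assumption 3 records that usage. Appendix C covers the pointwise reading for the two BFs treated in [1]. It is not needed for Lemma 1 or Theorem 1.

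Set $b_0:=1+q_1>0$ and $\beta^*:=d/b_0$. The control

$$u=-\Lambda\,G^{-1}\frac{\sigma}{\|\sigma\|},\qquad\Lambda\ge0,\tag{3}$$

gives the closed loop

$$\dot\sigma=-\Lambda(\mathbf I+\Delta G)\frac{\sigma}{\|\sigma\|}+f.\tag{4}$$

"Solution" means a maximal Filippov solution, and uniqueness is not assumed. The following standard fact is used [3, §7].

**(F)** *Suppose the right-hand side is measurable and bounded on compact subsets of its domain, which is relatively open in $\mathbb R_+\times\mathbb R^n$. Then a solution starts at every point of the domain. A solution whose graph over $[t_0,t_1)$ lies in a compact subset of the domain continues past $t_1$.*

In each phase below, the right-hand side is continuous in the state where $\sigma\ne0$. A solution therefore satisfies (4) at almost every time with $r>0$. The function $r$ is locally absolutely continuous. With the unit vector $w=\sigma/r$, Assumptions 2 and 3 give

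$$\boxed{\;\dot r=-\Lambda\,w^T(\mathbf I+\Delta G)w+w^Tf\;\le\;d-b_0\Lambda\quad\text{a.e. on }\{r>0\}.\;}\tag{5}$$

### 2.1 Main result

Fix $T_c,\varepsilon,\alpha>0$ and $\hat\beta_0\ge0$. The RP gain of [1], defined for $t<T_c$, is

$$\Lambda=\hat\beta+\frac{\|\sigma\|}{\alpha(T_c-t)},\qquad\dot{\hat\beta}=\|\sigma\|,\qquad\hat\beta(0)=\hat\beta_0.\tag{6}$$

Define

$$R:=\|\sigma_0\|+dT_c,\qquad M:=\frac{2\alpha R}{b_0\varepsilon},\qquad T^*:=T_c(1-e^{-M})<T_c.$$

The next lemma is proved in Appendix A.

**Lemma 1.** *Let Assumptions 1–3 hold and let $\|\sigma_0\|>\varepsilon/2$. Every solution of (4), (6) has a first time $\bar t$ at which $\|\sigma(\bar t)\|=\varepsilon/2$. Moreover,*

$$\bar t<T^*<T_c,\qquad\Lambda\le\hat\beta_0+RT_c+\frac{Re^M}{\alpha T_c}\quad\text{on }[0,\bar t].\tag{7}$$

**Remark 2.** The deadline $T_c$ is independent of $\sigma_0$, $d$ and $q_1$, while $T^*$ and the gain bound depend on them. The reaching argument uses only that $\hat\beta$ is non-negative and stays finite, so it also applies with $\hat\beta\equiv0$.

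### 2.2 Motivating example revisited

In Section 1.1 one may take $b_0=1$, and (5) holds with equality while $\sigma>0$. That example is thus the worst case for the growth of $r$. The dimension and the uncertain control matrix enter (5) only through $b_0$.

## 3 Case study: BF based adaptation

### 3.1 Multivariable barrier functions

**Definition 1.** A BF is a continuous, strictly increasing function $K:[0,\varepsilon)\to\mathbb R_+$ such that $K(x)\to\infty$ as $x\to\varepsilon$. Its *inner radius* is

$$s:=\min\{x\in[0,\varepsilon):K(x)\ge\beta^*\}.\tag{8}$$

This is the class used in [1]. Continuity corresponds to the requirement there that every level above $K(0)$ be attained. The two standard members [1,6] are

$$K_{\rm pd}(x)=\frac{\bar\beta\varepsilon}{\varepsilon-x}\quad(\bar\beta>0),\qquad K_{\rm psd}(x)=\frac{x}{\varepsilon-x}.\tag{9}$$

Their inner radii are $\varepsilon\max\{0,1-\bar\beta/\beta^*\}$ and $\varepsilon\beta^*/(1+\beta^*)$, respectively. Both functions are convex and have positive derivative.

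### 3.2 The two-phase controller

Let $\bar t$ be the first time at which $\|\sigma\|\le\varepsilon/2$, so that $\bar t=0$ if $\|\sigma_0\|\le\varepsilon/2$. The complete gain is

$$\Lambda=\begin{cases}\text{the gain (6)},&0\le t<\bar t,\\ K(\|\sigma\|),&t\ge\bar t.\end{cases}\tag{10}$$

The following theorem is proved in Appendix B.

**Theorem 1.** *Let Assumptions 1–3 hold, let $T_c,\varepsilon,\alpha>0$ and $\hat\beta_0\ge0$, and let $K$ be any BF. For every $\sigma_0\in\mathbb R^m$, every solution of (4), (10) exists on $\mathbb R_+$, has a bounded gain, and switches at a time $\bar t<T_c$. For all $t\ge\bar t$,*

$$\|\sigma(t)\|\le\max\{s,\|\sigma(\bar t)\|\}\le\max\{s,\varepsilon/2\}<\varepsilon.\tag{11}$$

*If $K$ is one of the functions (9), then also, with $c:=b_0K'(s)>0$,*

$$\|\sigma(t)\|-s\le\big(\|\sigma(\bar t)\|-s\big)\,e^{-c(t-\bar t)}.\tag{12}$$

*In that case $\|\sigma(t)\|<s$ holds for all $t\ge\bar t$ if and only if it holds at $t=\bar t$.*

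### 3.3 Comparison with the original statement

The theorem in [1, Section 3.2] concludes that $\|\sigma(t)\|<s<\varepsilon$ for all $t\ge\bar t$. Since $s$ depends on the choice of the unknown bound $d$, there are two readings.

- *The bound $d$ may be chosen.* By (11), $\|\sigma(t)\|<\bar s<\varepsilon$ for any $\bar s\in(\max\{s,\varepsilon/2\},\varepsilon)$. Such an $\bar s$ is the inner radius for $\bar d:=b_0K(\bar s)>d$, which is also a valid bound in Assumption 2. So the original conclusion holds exactly as written, for every BF and every sufficiently large choice of the bound.
- *The bound $d$ is fixed in advance.* The conclusion then requires $\|\sigma(\bar t)\|<s$, which is automatic when $s>\varepsilon/2$. For the functions (9), Theorem 1 proves the conclusion in every case where this necessary condition holds.

The condition in the second reading cannot be dropped. In (1) with $d<1$ one has $s<\varepsilon/2$. A solution of this smooth equation cannot reach an equilibrium, so $\sigma(t)>s$ for all $t\ge\bar t$.

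**Remark 3.** The same example shows that $\{\|\sigma\|\le s\}$ need not be reached in finite time, contrary to the auxiliary lemma in [1, Appendix B]. Every larger ball is reached in finite time. Indeed, for $s'\in(s,\varepsilon)$, (5) gives $\dot r\le-b_0(K(s')-\beta^*)<0$ almost everywhere in ASP while $r>s'$.

## 4 Conclusion

Under Assumptions 1–3, the theorem of [1] follows from the inequality $\dot r\le d-b_0\Lambda$.

- RP ends before $T_c$, because otherwise the integral of the gain would be infinite.
- In ASP the norm cannot increase above the inner radius $s$, because there the gain outweighs the perturbation.
- The radius guaranteed from the switching time onward is $\max\{s,\varepsilon/2\}$. For the two standard BFs, any excess over $s$ decays exponentially.

## Appendix A. Proof of Lemma 1

Let $[0,\bar t)$ be the largest such subinterval of $[0,T^*)$ on which the solution exists and $r>\varepsilon/2$. There $\hat\beta\ge0$, so $\Lambda\ge\varepsilon/(2\alpha(T_c-t))$. Integrating (5) gives

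$$\frac\varepsilon2<r(t)\le R-\frac{b_0\varepsilon}{2\alpha}\ln\frac{T_c}{T_c-t},\qquad0\le t<\bar t.\tag{A.1}$$

The right-hand side vanishes at $T^*$, so $\bar t<T^*$. Also $r\le R$, and hence $\hat\beta\le\hat\beta_0+RT_c$. By (F) the solution continues past $\bar t$, and maximality of the interval forces $r(\bar t)=\varepsilon/2$. The gain bound in (7) follows from these bounds and $T_c-t\ge T_ce^{-M}$. $\square$

## Appendix B. Proof of Theorem 1

Either $\bar t=0$ or Lemma 1 applies. In both cases $\bar t<T_c$ and $r(\bar t)\le\varepsilon/2$. Since $d\le b_0K(s)$, inequality (5) gives, for $t\ge\bar t$,

$$\dot r\le b_0\big(K(s)-K(r)\big)\quad\text{a.e. on }\{r>0\}.\tag{B.1}$$

Put $\rho:=\max\{s,r(\bar t)\}<\varepsilon$. Suppose $r(t_1)>\rho$ for some $t_1>\bar t$, and let $t_0$ be the last time in $[\bar t,t_1)$ with $r(t_0)=\rho$. On $(t_0,t_1]$ we have $r>s$, so $\dot r\le0$ almost everywhere by (B.1). Thus $r(t_1)\le\rho$, a contradiction. This proves (11) as long as the solution exists. By (F) it then exists for all time, and $\Lambda\le K(\rho)$ after the switch.

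For the functions (9), convexity gives $K(r)-K(s)\ge K'(s)(r-s)$, so (B.1) implies $\dot r\le-c(r-s)$. This also holds almost everywhere on $\{r=0\}$, because $r$ has a minimum there and so $\dot r=0$ whenever it exists. Hence $e^{ct}(r-s)$ is non-increasing, which is (12). The last assertion follows from (12). $\square$

## Appendix C. The pointwise form of Assumption 3

Without a uniform constant $q_1$, the radius (8) is undefined. Reaching and confinement still hold for the functions (9).

**Proposition 1.** *Let Assumptions 1 and 2 hold, and suppose only that $\lambda_{\min}(\tfrac12(\Delta G+\Delta G^T))>-1$ at each point. Let $K$ be one of the functions (9). Then there is $s_1<\varepsilon$ such that every solution of (4), (10) exists on $\mathbb R_+$, has $\bar t<T_c$, and satisfies $\|\sigma(t)\|\le s_1$ for all $t\ge\bar t$.*

*Proof.* The computation in (5) still gives $\dot r\le d$. Let $p:=\|\sigma\|_\infty$, so that $r/\sqrt m\le p\le r$, and put $\gamma:=(1-q)/\sqrt m$. At almost every time with $r>0$, both $p$ and $\sigma$ are differentiable and (4) holds. At such a time choose $i$ with $|\sigma_i|=p$. Then $p-|\sigma_i|$ has a minimum there, and the usual diagonal dominance estimate gives

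$$\dot p=\mathrm{sign}(\sigma_i)\,\dot\sigma_i\le d-\Lambda(1-q)\frac pr\le d-\gamma\Lambda.$$

For RP, integrate this inequality in place of (5). Then (A.1) holds with $p$, $\gamma$ and the lower bound $\varepsilon/(2\sqrt m)$ in place of $r$, $b_0$ and $\varepsilon/2$. With $\gamma$ replacing $b_0$ in $M$, and with $r\le\sqrt m\,R$, the argument of Appendix A gives $\bar t<T_c$.

For ASP, choose $s_0\in[\varepsilon/2,\varepsilon)$ with $\gamma K(s_0)\ge2d$, and let $\Phi(x):=\int_{s_0}^xK$. While $r>s_0$,

$$\dot p\le-\frac\gamma2K(r),\qquad\frac{\mathrm d}{\mathrm dt}\Phi(r)\le d\,K(r),$$

so $\Phi(r)+2dp/\gamma$ is non-increasing. Every excursion above $s_0$ starts with $\Phi(r)=0$ and $p<\varepsilon$. Therefore $\Phi(r)\le2d\varepsilon/\gamma$ throughout the excursion. For both functions (9), $\Phi(x)\to\infty$ as $x\to\varepsilon$. Thus $r\le s_1:=\Phi^{-1}(2d\varepsilon/\gamma)<\varepsilon$, and (F) gives existence for all time. $\square$
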